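# Robust Merging of Information When Some Correlations Are Known

Claude

*Autonomous unpublished manuscript*

**Abstract**

A maxmin agent knows, state by state, the joint distribution of signals within certain groups of information sources, and nothing else about their correlation. She may consult the sources one at a time and may randomize. How many must she consult? Link two sources when they belong to a common group. Suppose there are two states and two actions, neither optimal in both states. In the worst case over signal distributions, the number of consultations needed to attain the robust value is exactly the *tree-depth* of this graph. The number needed to secure a share of the value of information bounded away from zero is exactly its *tree-width plus one*. Both equal one when no correlation is known, which recovers the single-source theorem of de Oliveira, Ishii, and Lin.

In any finite decision problem, a multiple of the tree-depth suffices for the robust value, with a factor that depends only on the problem. The tree-width threshold extends to two states and any number of actions, but not to three states. In one fixed three-state problem, every graph admits signal distributions under which information is valuable, yet fewer consultations than the tree-depth are worth nothing.

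## 1 Introduction

A new diagnostic test is often evaluated by giving it, together with an older test, to patients whose condition is known. A physician choosing among many tests may therefore know how some pairs behave jointly, although no study has examined all the tests at once. Perhaps every test was compared with one reference test, or perhaps each was compared with its predecessor. If she wants a protocol that is robust to whatever the studies leave undetermined, how many tests must she be prepared to run on one patient?

De Oliveira, Ishii, and Lin [2021] answer this question when no joint study exists. With two states and two actions, one source is enough, however many are available. When studies overlap, this is no longer true, and there may be no source that the agent can discard in advance. This paper shows that she can often still ignore most sources in each individual case, by letting early signals determine what she consults next. How far this goes depends on the graph $G$ that links two sources whenever they have been studied together.

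The main results identify two thresholds for nontrivial problems with two states and two actions. Each is exact for every pattern of studies, in the worst case over signal distributions. Theorem 1 shows that the number of consultations needed to attain the robust value is the tree-depth $\operatorname{td}(G)$. Theorem 2 shows that the number needed to secure any fixed positive share of the value of information is $\operatorname{tw}(G)+1$, where $\operatorname{tw}(G)$ is the tree-width. That many consultations always secure a share $1/m$, where $m$ is the number of sources. With one fewer, the agent may learn almost nothing, even though the sources together provably reveal the state.

| Joint studies of $m\ge3$ sources | For a positive share | For the whole value |
|---|---|---|
| None | $1$ | $1$ |
| Each source with one reference source | $2$ | $2$ |
| Consecutive pairs in a chain | $2$ | $\lceil\log_2(m+1)\rceil$ |
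| Consecutive pairs in a cycle | $3$ | $1+\lceil\log_2 m\rceil$ |
| All pairs | $m$ | $m$ |

Beyond the binary case the two thresholds behave differently. Tree-depth governs exact optimality in every nontrivial finite decision problem, up to a factor that depends only on the problem (Theorem 3). Tree-width remains the threshold for a positive share when there are two states (Proposition 1). With three states, there is a two-action problem in which even a positive share requires $\operatorname{td}(G)$ consultations, on every graph (Theorem 4).

## 2 Related Literature

The model extends that of de Oliveira, Ishii, and Lin [2021]. Their later version [2026] shows that, when only individual marginals are known, the number of sources needed is at most the number $N$ of non-degenerate extremal beliefs of the decision problem. I borrow their payoff polyhedron, their use of duality, and their reduction to extremal beliefs. Their bound is the case $\operatorname{td}(G)=1$ of Theorem 3. Disjoint studies also fall under their results, since each study can be treated as one composite source. The new issues come from overlap. Arieli, Babichenko, Talgam-Cohen, and Zabarnyi [2025] study symmetric sources with unknown correlation and establish the optimality of following one at random.

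Distributions with prescribed overlapping marginals go back at least to Vorob'ev [1962]. Eban, Mezuman, and Globerson [2014] and Razaviyayn, Farnia, and Tse [2015] study minimax classification given low-order marginals. Their concern is to compute or approximate a good rule, whereas the question here is how many signals a rule must read.

Several proofs adapt ideas from theoretical computer science. The adversary in Lemma 4 follows the separation argument for local search of Llewellyn, Tovey, and Trick [1989]. Lemma 5 is the standard junction-tree reparametrization (see Wainwright and Jordan [2008]). The brambles of Seymour and Thomas [1993] were used for lower bounds in constraint satisfaction by Atserias, Bulatov, and Dalmau [2007] and Carbonnel, Romero, and Živný [2018]. The signals in Theorem 4 are views in the iterated immediate snapshot model of distributed computing (see Herlihy, Kozlov, and Rajsbaum [2013]). They are weighted with signs in the manner of the designs of Buss and Pitassi [1998], who prove a logarithmic degree bound for induction along a path.

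## 3 Model

A decision problem consists of a finite state space $\Theta$, a finite action set $A$, and a utility function $u(\theta,a)$ that has already been weighted by a full-support prior. The full-information payoff and the loss of an action are

$$\overline V=\sum_\theta\max_b u(\theta,b),\qquad \ell(\theta,a)=\max_b u(\theta,b)-u(\theta,a).$$

Write $\ell(a)\in\mathbb R^\Theta_+$ for the loss vector, extended linearly to mixed actions. The problem is **nontrivial** if no action is optimal in every state.

The sources are $M=\{1,\dots,m\}$. A **design** $\mathcal E$ is a family of nonempty subsets of $M$, called studies, that covers $M$. Its graph $G$ joins two distinct sources when some study contains both.

**Data** for the design consist of finite signal sets $Y_j$ and experiments $P_E:\Theta\to\Delta(\prod_{j\in E}Y_j)$, one for each $E\in\mathcal E$. These must be the marginals of at least one joint experiment $P:\Theta\to\Delta(\mathbf Y)$, where $\mathbf Y=\prod_jY_j$. Let $\mathcal P$ be the set of all such joint experiments. A strategy $\sigma:\mathbf Y\to\Delta A$ **guarantees**

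$$\min_{P\in\mathcal P}\sum_{\theta,y}P(y|\theta)\,u(\theta,\sigma(y)).$$

The robust value $V$ is the largest guarantee. The model of de Oliveira, Ishii, and Lin is the case in which every study is a singleton.

### 3.1 Consulting sources

A **plan** is a decision tree. At each step it either consults a source, chosen in light of the signals seen so far, or stops and takes an action. A **$q$-strategy** is a lottery over plans that never consult more than $q$ sources. Nature does not observe the outcome of the lottery.

Let $V_q$ be the largest guarantee of a $q$-strategy. Thus $V_0=\max_a\sum_\theta u(\theta,a)$ and $V_m=V$.

**Definition 1.** *Given a design and a nontrivial decision problem, the share secured by $q$ consultations is*

$$s_q=\inf\frac{V_q-V_0}{V-V_0},$$

*where the infimum is over all data with $V>V_0$.*

The share is nondecreasing in $q$, and $s_q=1$ means that some $q$-strategy is robustly optimal whatever the data.

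### 3.2 Tree-depth and tree-width

Sets of sources are identified with the subgraphs they induce.

**Definition 2.** *The tree-depth of the empty graph is $0$. The tree-depth of a disconnected graph is the largest tree-depth of a component. For a nonempty connected graph $C$,*

$$\operatorname{td}(C)=1+\min_{v\in C}\operatorname{td}(C-v).$$

In particular, if $C$ is connected with $\operatorname{td}(C)\ge2$, then for every $v\in C$ some component of $C-v$ has tree-depth at least $\operatorname{td}(C)-1$.

**Definition 3.** *A tree decomposition is a tree whose nodes carry sets $B_1,\dots,B_K\subseteq M$, called bags. Every source and every edge must lie in a bag, and the bags containing any given source must form a subtree. The tree-width $\operatorname{tw}(G)$ is the minimum of $\max_t|B_t|-1$ over all tree decompositions.*

Two standard facts will be used: every clique lies in some bag, and the minimum can be attained with $K\le m$. The following result is the existence half of the duality theorem of Seymour and Thomas [1993].

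**Bramble Theorem.** *There are nonempty connected sets $X_1,\dots,X_k\subseteq M$ such that any two intersect or are joined by an edge, and no set of at most $\operatorname{tw}(G)$ sources meets all of them.*

## 4 Nature's Problem

Overlapping studies cannot simply be treated as separate experiments, because they constrain the same signals. The analysis therefore starts from the dual of Nature's problem. Let

$$L=\operatorname{co}\{\ell(a):a\in A\}+\mathbb R_+^\Theta$$

be the set of loss vectors that some mixed action meets or improves on. Fix an action $a^*$ that is optimal under the prior.

**Lemma 1.** *There is a function $f:\mathbf Y\to L$ of the form $f(y)=\sum_{E\in\mathcal E}f_E(y_E)$ with the following property. If $s\in[0,1]$ and*

$$\ell(\sigma(y))\le(1-s)\,\ell(a^*)+s f(y)\quad\text{for all }y,\tag{1}$$

*then $\sigma$ guarantees at least $V_0+s(V-V_0)$.*

*Proof.* Let $\sigma^*$ be robustly optimal. In each state $\theta$, Nature maximizes the expectation of $\ell(\theta,\sigma^*(y))$ over nonnegative measures with marginals $P_E(\cdot|\theta)$. By linear programming duality, there are functions $f_E(\theta,y_E)$ whose sum is at least $\ell(\theta,\sigma^*(y))$ for every $y$ and has expectation equal to that maximum. Hence $f(y)\in L$, and

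$$\sum_{\theta,y}P(y|\theta)f(\theta,y)=\overline V-V\quad\text{for every }P\in\mathcal P.$$

Since $\sum_\theta\ell(\theta,a^*)=\overline V-V_0$, taking expectations in (1) proves the claim. □

To describe $L$, define for $\mu\in\Delta\Theta$

$$r(\mu)=\min_a\mu\cdot\ell(a),\qquad \Delta_a=\{\mu:\mu\cdot\ell(a)=r(\mu)\}.$$

A **kink** is an extreme point of some polytope $\Delta_a$ that is not a point mass. Let $N$ be the number of kinks. Up to reweighting by the prior, the kinks are the non-degenerate extremal beliefs of de Oliveira, Ishii, and Lin [2026]. With two states they are the breakpoints of $r$, so $N\le|A|-1$.

**Lemma 2.** *$L=\{x\in\mathbb R_+^\Theta:\mu\cdot x\ge r(\mu)\text{ for every kink }\mu\}$.*

*Proof.* By separation, $x\in L$ if and only if $\mu\cdot x\ge r(\mu)$ for all $\mu\in\Delta\Theta$. The polytopes $\Delta_a$ cover $\Delta\Theta$ and $r$ is linear on each, so it suffices to check their extreme points. At a point mass, $r$ is zero. □

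The function $f$ may involve every source. The next lemma, which is the main positive step, shows that the agent can meet it while reading only a few signals.

**Lemma 3.** *Let $H$ be a graph on a set of sources, with $\operatorname{td}(H)\le d$. Let $f$ take values in $L$ and be a sum of functions, each depending only on the signals in a clique of $H$. There is a randomized procedure that runs for at most $d$ rounds, consults at most $N$ sources per round, and induces a strategy with $\ell(\sigma(y))\le f(y)$ for all $y$.*

*Proof.* Use induction on $d$. If $H$ is empty, then $f$ is a constant in $L$ and a suitable mixed action works.

Otherwise let $C_1,\dots,C_p$ be the components of $H$, and write

$$f(y)=c+\sum_{i=1}^pf_i(y_{C_i}).$$

By moving constants into $c$, arrange that each coordinate of each $f_i$ has minimum zero. The $f_i$ depend on disjoint sets of signals, so they can be minimized simultaneously. Thus $c(\theta)=\min_yf(\theta,y)\ge0$. Similarly, with $b_i(\mu)=\min_y\mu\cdot f_i(y_{C_i})$,

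$$\mu\cdot c+\sum_ib_i(\mu)=\min_y\mu\cdot f(y)\ge r(\mu).$$

The all-ones vector $\mathbf 1$ therefore belongs to the polyhedron

$$W=\Big\{w\in\mathbb R^p_+:\ \mu\cdot c+\sum_iw_ib_i(\mu)\ge r(\mu)\text{ for every kink }\mu\Big\}.$$

Every point of $W$ is a convex combination of vertices plus a nonnegative vector. So the agent can draw a random vertex $w$ with $\mathbb E[w]\le\mathbf 1$. Put $f^w=c+\sum_iw_if_i$. Then $\mathbb E[f^w]\le f$ because $f_i\ge0$, and $f^w$ takes values in $L$ by Lemma 2.

Apart from nonnegativity, $W$ has only $N$ constraints, so a vertex has at most $N$ nonzero coordinates. For each $i$ with $w_i>0$, the agent consults a source $v_i\in C_i$ with $\operatorname{td}(C_i-v_i)\le d-1$.

Once these signals are substituted, $f^w$ is a sum of clique functions on the graph $\bigcup_{i:w_i>0}(C_i-v_i)$, and it still takes values in $L$. This graph has tree-depth at most $d-1$. By induction, $d-1$ further rounds give expected loss at most $f^w(y)$. Averaging over $w$ completes the proof. □

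All the randomization can be done in advance, so the procedure is an $Nd$-strategy.

## 5 Binary Action Decision Problems

### 5.1 An example

**Example 1.** *Experts $1,\dots,m$ form a chain, and each consecutive pair has been studied. One expert, drawn uniformly and independently of the state, announces the state. Those before her say "right", and those after her say "left".*

*The pairwise data force this pattern. Expert $1$ never says "left" and expert $m$ never says "right". The only consecutive reports that occur are (right, right), (right, state), (state, left), and (left, left). Hence $\mathcal P$ is a singleton and $V=\overline V$.*

*Any expert may be the informed one, so none can be discarded in advance. With $q$ consultations the agent can reach the informed expert in at most $2^q-1$ positions, and binary search achieves this. Therefore, in any nontrivial problem,*

$$\frac{V_q-V_0}{V-V_0}=\min\Big\{1,\frac{2^q-1}{m}\Big\}.$$

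### 5.2 Attaining the robust value

Example 1 has an analogue on every graph.

**Lemma 4.** *For every design and every nontrivial decision problem, with any number of states and actions, there are data such that $V_{\operatorname{td}(G)-1}<V=\overline V$.*

*Proof.* See Appendix A.1. □

**Theorem 1.** *Suppose $|\Theta|=|A|=2$ and the problem is nontrivial. For every design,*

$$s_q=1\quad\text{if and only if}\quad q\ge\operatorname{td}(G).$$

*Proof.* Every study is a clique of $G$, and $N=1$. Apply Lemma 3 to the function in Lemma 1. This gives a $\operatorname{td}(G)$-strategy satisfying (1) with $s=1$. The converse is Lemma 4. □

The optimal procedure has a simple form. The agent draws one component of the graph and abandons the others. She consults one source in it, deletes that source, and repeats, with probabilities that depend on what she has seen. When $G$ has no edges she consults at most one source. Her payoff is then independent of the correlation, so she need not randomize, and this is the single-source theorem.

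### 5.3 Securing a share of the value

In Example 1, two consultations already yield a positive share. This is a general consequence of the chain having tree-width one.

**Lemma 5.** *Let $B_1,\dots,B_K$ be the bags of a tree decomposition. If a real function $h(y)=\sum_th_t(y_{B_t})$ is nonnegative, then it has a representation of the same form in which every term is nonnegative.*

*Proof.* Use induction on $K$, the case $K=1$ being immediate. Let $t$ be a leaf with neighbor $t'$. The sources in $B_t\setminus B_{t'}$ occur in no other bag. Let $g(y_{B_t\cap B_{t'}})$ be the minimum of $h_t$ over their signals. Replace $h_t$ by $h_t-g\ge0$ and $h_{t'}$ by $h_{t'}+g$. The terms other than $t$ now sum to the minimum of $h$ over those signals, which is nonnegative. Apply the induction hypothesis to them. □

**Theorem 2.** *Suppose $|\Theta|=|A|=2$ and the problem is nontrivial. For every design:*

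1. *$s_{\operatorname{tw}(G)+1}\ge1/m$.*
2. *$s_{\operatorname{tw}(G)}=0$. In fact, for every $\varepsilon>0$ there are data with $V=\overline V$ and $V_{\operatorname{tw}(G)}\le V_0+\varepsilon$.*

*Proof. Part 1.* Label states and actions $0,1$ so that $a^*=0$, $\ell(0)=(0,\beta)$, and $\ell(1)=(\alpha,0)$, with $\alpha,\beta>0$. Take $f$ from Lemma 1. Since $f(y)\in L$, there is $p(y)\in[0,1]$ with

$$f(0,y)\ge\alpha p(y),\qquad f(1,y)\ge\beta(1-p(y)).$$

Fix a tree decomposition with $K\le m$ bags of size at most $\operatorname{tw}(G)+1$. By Lemma 5, $h=f(0,\cdot)/\alpha$ is a sum of nonnegative functions $h_t(y_{B_t})$.

The agent draws $t$ uniformly, consults $B_t$, and takes action $1$ with probability $\min\{1,h_t\}$. Let $\tau(y)$ be her overall probability of action $1$. Then

$$p\le\min\{1,h\}\le\sum_t\min\{1,h_t\}=K\tau\le h.$$

Her loss in state $0$ is $\alpha\tau\le f(0,\cdot)/K$. Her loss in state $1$ is $\beta(1-\tau)\le(1-1/K)\beta+f(1,\cdot)/K$. This is (1) with $s=1/K$.

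*Part 2.* Take $X_1,\dots,X_k$ from the Bramble Theorem and a large integer $R$. In state $\theta\in\{0,1\}$, draw $z_1,\dots,z_{k-1}$ independently and uniformly from $\{1,\dots,R\}$, and set

$$z_k=\theta-\sum_{i<k}z_i.$$

Source $j$ reports the numbers $z_i$ for which $j\in X_i$. Call this joint experiment $P^*$, and let the data be its marginals.

Consider any $P\in\mathcal P$. Adjacent sources in $X_i$ almost surely report the same $z_i$. Since $X_i$ is connected, $z_i$ is well defined under $P$. Any two of the numbers are reported by a single source or by two adjacent sources, so their joint distribution is the same under $P$ as under $P^*$. Expanding the square gives

$$\mathbb E_{P(\cdot|\theta)}\Big[\Big(\sum_iz_i-\theta\Big)^2\Big]=\mathbb E_{P^*(\cdot|\theta)}\Big[\Big(\sum_iz_i-\theta\Big)^2\Big]=0.$$

The sum therefore reveals the state under every $P\in\mathcal P$, and $V=\overline V$.

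Now evaluate under $P^*$ a plan with at most $\operatorname{tw}(G)$ consultations. Let $z_{-i}$ denote all the numbers except $z_i$. Its distributions in the two states are at $\ell^1$-distance at most $2/R$. For $i=k$ they coincide. For $i<k$, conditional on the other independent draws, $z_k$ is uniform on $R$ consecutive integers, and the state shifts this interval by one.

The sources consulted on the way to any leaf miss some $X_i$. Assign the leaf to one such $i$. The leaves assigned to $i$ are disjoint events determined by $z_{-i}$, so

$$\sum_{\text{leaves}}\big|P^*(\text{leaf}\,|1)-P^*(\text{leaf}\,|0)\big|\le 2k/R.$$

If the leaves had their state-$0$ probabilities in both states, the payoff would be at most $V_0$. The actual payoff is thus at most $V_0+(2k/R)\max|u|$. The same bound holds for lotteries over plans, and $R$ is arbitrary. □

Example 1 with $q=2$ shows that the order $1/m$ in part 1 cannot be improved in general.

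## 6 General Decision Problems

### 6.1 Tree-depth

Lemmas 1, 3, and 4 place no restriction on the numbers of states and actions. They immediately give the following result.

**Theorem 3.** *Consider any finite decision problem, with $N$ kinks, and any design.*

1. *For all data, some robustly optimal strategy runs for at most $\operatorname{td}(G)$ rounds and consults at most $N$ sources in each. In particular, $V_{N\operatorname{td}(G)}=V$.*
2. *If the problem is nontrivial, then $s_q<1$ for every $q<\operatorname{td}(G)$.*

With two states, $(|A|-1)\operatorname{td}(G)$ consultations therefore suffice. The theorem also identifies exactly when robustness limits attention independently of the number of sources.

**Corollary 1.** *Fix a nontrivial decision problem and a class of designs. There is a number $q$ such that $V_q=V$ for all designs in the class and all data if and only if the graphs in the class have bounded tree-depth.*

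### 6.2 Tree-width

With two states, the threshold in Theorem 2 does not depend on the number of actions.

**Proposition 1.** *For every nontrivial decision problem with $|\Theta|=2$, there is $c>0$ such that, for every design, $s_{\operatorname{tw}(G)}=0$ and $s_{\operatorname{tw}(G)+1}\ge c/m^2$.*

*Proof.* See Appendix A.2. □

With three states the situation changes. Let $\Theta=\{0,1,2\}$ and $A=\{0,1\}$, with

$$u(\cdot,0)=(0,0,0),\qquad u(\cdot,1)=(-1,1,-1).\tag{2}$$

Up to normalization and relabeling, this is the problem in Example 3 of de Oliveira, Ishii, and Lin [2021]. It has $V_0=0$ and $N=2$.

**Theorem 4.** *In problem (2), every design has data such that*

$$V_{\operatorname{td}(G)-1}=V_0<V.$$

*Consequently, $s_q=0$ for $q<\operatorname{td}(G)$, while $s_q=1$ for $q\ge2\operatorname{td}(G)$.*

*Proof.* See Appendix A.3. □

The construction has two parts. The pairwise data certify that some source carries an indicator that rules out state $0$, and this makes action $1$ slightly profitable. However, any observation of fewer than $\operatorname{td}(G)$ sources that includes such an indicator is exactly as likely in state $2$ as in state $1$.

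On a chain, for example, two consultations secure a positive share in every nontrivial two-state problem. In problem (2), even a positive share requires $\lceil\log_2(m+1)\rceil$ consultations.

## 7 Extensions and Discussions

### 7.1 Full support

The lower bounds use data in which some signal combinations are impossible, but they do not depend on this. By the duality in Lemma 1, $V_q$ is the value of a linear program whose variables are a lottery over plans and the functions $f_E$. The data enter only its objective, and they enter linearly. For fixed signal sets, $V_q$ is therefore a maximum of finitely many linear functions of the data, and so is continuous.

Mix each joint experiment constructed in the proofs with a little uniform noise. The strict gap in Lemma 4 survives, and the shares in the other lower bounds remain arbitrarily small. The conclusions about when $s_q=0$, $s_q>0$, or $s_q=1$ thus also hold if Definition 1 is restricted to data generated by full-support joint experiments.

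### 7.2 What is not determined

The lower bounds are worst cases over data, and their signal sets grow with the graph and with the required precision. Particular data may call for far fewer consultations. I do not claim that the factor $N$ in Theorem 3 is best possible for adaptive strategies. In the binary case, the exact value of $s_q$ for $\operatorname{tw}(G)<q<\operatorname{td}(G)$ remains open.

## A Appendix

### A.1 Proof of Lemma 4

*Proof.* Let $d=\operatorname{td}(G)$, and let $C$ be a component with $\operatorname{td}(C)=d$. Sources outside $C$ send constant signals.

A *pattern* assigns the distinct ranks $1,\dots,|C|$ to the sources in $C$. It also assigns to each source of rank above $1$ a referral to a neighbor of lower rank. Patterns exist because $C$ is connected. Under $P^*$, a pattern is drawn uniformly and independently of the state. The source of rank $1$ reports its rank and the state. Every other source in $C$ reports its rank and its referral. Let the data be the marginals of $P^*$.

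Fix $P\in\mathcal P$ and a profile with positive probability in state $\theta$. Every individual signal, and every pair of adjacent signals, also occurs under $P^*(\cdot|\theta)$. Hence every referral leads to a source that reports a lower rank, and any reported state is $\theta$. A source with the lowest reported rank cannot make a referral, so it reports the state. Thus $V=\overline V$.

Now fix a plan with at most $d-1$ consultations. We find a pattern on which it never consults the source of rank $1$. Answer its queries while maintaining the following conditions after $t$ consultations:

- There is a connected set $D\subseteq C$ of unconsulted sources with $\operatorname{td}(D)\ge d-t$.
- The ranks $|D|+1,\dots,|C|$ have been assigned to $C\setminus D$.
- Each source in $C\setminus D$ refers to a neighbor that has a lower rank or lies in $D$.

Start with $D=C$. A query outside $D$ receives the signal already assigned. Suppose the next query is $v\in D$. Then $t\le d-2$, so $\operatorname{td}(D)\ge2$. Choose a component $D'$ of $D-v$ with $\operatorname{td}(D')\ge\operatorname{td}(D)-1$.

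The set $D\setminus D'$ is connected and contains $v$. Give its members the ranks $|D'|+1,\dots,|D|$ in breadth-first order from $v$. Let $v$ refer to a neighbor in $D'$, and let the other members refer to their parents in the breadth-first tree. The conditions now hold for $D'$.

When the plan stops, $D$ is nonempty. Complete the pattern by a breadth-first ordering of $D$. On this pattern the plan never sees the state, so it takes the same action in all states. That action has total loss at least $\overline V-V_0>0$. Hence every plan, and so every lottery over plans, has expected loss under $P^*$ of at least $\overline V-V_0$ divided by the number of patterns. □

### A.2 Proof of Proposition 1

*Proof.* The proof of part 2 of Theorem 2 does not use $|A|=2$, so $s_{\operatorname{tw}(G)}=0$.

For the other claim, note that the nondegenerate intervals among the $\Delta_a$ cover $\Delta\Theta$. Choose $a^*$ so that $\Delta_{a^*}$ is such an interval and contains $(1/2,1/2)$. Because payoffs are prior-weighted, $a^*$ is optimal under the prior. Let $\mu^-,\mu^+$ be the endpoints of the interval, and put $x^*=\ell(a^*)$ and $r^\pm=\mu^\pm\cdot x^*$. Choose $\gamma\in(0,1]$ such that

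$$\mu\cdot x^*\ge r(\mu)+\gamma$$

for each of the finitely many kinks and point masses $\mu$ outside $\Delta_{a^*}$.

Fix an optimal tree decomposition with $K\le m$ bags, and take $f$ from Lemma 1. Applying Lemma 5 to each coordinate gives $f=\sum_tf_t(y_{B_t})$ with $f_t\ge0$. Define

$$x_t^\pm=\min\{\mu^\pm\cdot f_t,\ r^\pm\}.$$

Since $\mu^\pm\cdot f\ge r^\pm$, we have $0\le\sum_tx_t^\pm-r^\pm\le(K-1)r^\pm$. By Lemma 5 again,

$$\sum_tx_t^\pm-r^\pm=\sum_th_t^\pm(y_{B_t}),\qquad 0\le h_t^\pm\le(K-1)r^\pm.$$

The vectors $\mu^\pm$ are linearly independent. So there is a unique $e_t(y_{B_t})\in\mathbb R^2$ with $\mu^\pm\cdot e_t=x_t^\pm-h_t^\pm$. It satisfies

$$\sum_te_t=x^*,\qquad \mu^\pm\cdot(f_t-e_t)\ge0,\qquad \|e_t\|_\infty\le\kappa K,$$

where $\kappa\ge1$ depends only on the decision problem.

Let $\eta=\gamma/(\kappa K)$ and $g_t=x^*+\eta(f_t-e_t)$. For $\mu\in\Delta_{a^*}$, we have $\mu\cdot g_t\ge\mu\cdot x^*=r(\mu)$. For the remaining kinks and point masses, $\mu\cdot g_t\ge\mu\cdot x^*-\gamma\ge r(\mu)$. By Lemma 2, $g_t$ takes values in $L$.

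The agent draws $t$ uniformly, consults $B_t$, and chooses a mixed action with loss at most $g_t(y_{B_t})$. Her expected loss at $y$ is at most $x^*+(\eta/K)(f(y)-x^*)$. This is (1) with $s=\gamma/(\kappa K^2)$, so $c=\gamma/\kappa$ works. □

### A.3 Proof of Theorem 4

Let $d=\operatorname{td}(G)$, and fix an integer $R\ge1$ with $(1-1/m)^R<1/m^2$. The signals will be records of an auxiliary communication process.

A *meeting* of a nonempty set $S\subseteq M$ is an ordered partition $\pi=(S_1,\dots,S_k)$ of $S$ into nonempty blocks. Its sign is $(-1)^{|S|-k}$. A member $j\in S_i$ *hears* the set $\pi(j)=S_1\cup\dots\cup S_i$.

A *history* of $S$ is a sequence $(\pi^1,\dots,\pi^R)$ of meetings of $S$, and its sign is the product of their signs. Define records recursively by

$$z_j^0=j,\qquad z_j^t=\big(j,\ (z_i^{t-1})_{i\in\pi^t(j)}\big).$$

Write $z_j=z_j^R$, and let $I(z_j)$ be the set of sources named anywhere in $z_j$. In a history of $S$, we have $I(z_j)\subseteq S$. Finally, let $\lambda_S$ be the signed measure that gives each profile $(z_j)_{j\in S}$ the sum of the signs of the histories of $S$ that produce it.

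**Lemma 6.** *If $\emptyset\ne T\subseteq S$, the marginal of $\lambda_S$ on the records of $T$ is $\lambda_T$. In particular, $\lambda_S$ has total mass $1$.*

*Proof.* It suffices to treat $T=S\setminus\{v\}$. Pair each meeting $(\dots,\{v\},B,\dots)$ with the meeting $(\dots,\{v\}\cup B,\dots)$. Paired meetings have opposite signs, and every $j\in T$ hears the same set in both.

The unpaired meetings are those whose last block is $\{v\}$. Deleting that block is a bijection onto the meetings of $T$. It preserves the sign and what each $j\in T$ hears. Hence the signed sum of any function of $(\pi(j))_{j\in T}$ is the same over meetings of $S$ as over meetings of $T$.

Apply this identity to the last meeting of a history, holding the earlier ones fixed. Once that meeting is replaced by a meeting of $T$, the final records of $T$ depend on the past only through the records of $T$ at time $R-1$. The identity can therefore be applied to meeting $R-1$, and so on back to the first. This proves the claim about marginals.

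A singleton has one history, of sign $+1$, which gives the total mass. □

**Lemma 7.** *Suppose each record in $(z_j)_{j\in M}$ arises from some history of $M$. Suppose also that, for each edge $ij$ of $G$, the pair $(z_i,z_j)$ arises from a common history of $M$. Then $|I(z_j)|\ge d$ for some $j$.*

*Proof.* We first show that every nonempty connected $C\subseteq M$ has a member $c$ such that $c\in I(z_j)$ for all $j\in C$.

Given a history of $M$, define vectors $x_j^t\in\Delta(C)$ for $j\in C$. Let $x_j^0$ be the point mass at $j$, and let $x_j^t$ be the average of $x_i^{t-1}$ over $i\in\pi^t(j)\cap C$. The vector $x_j=x_j^R$ is determined by $C$ and $z_j$, and it is supported on $I(z_j)$.

At each meeting, a member of $C$ in the earliest block that meets $C$ is heard by all of $C$. That member has weight at least $1/m$ in every average. So each meeting multiplies the range of each coordinate across $C$ by at most $1-1/m$. Within one history, therefore,

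$$\|x_i-x_j\|_\infty<1/m^2\quad\text{for all }i,j\in C.$$

In the given profile of records, this inequality holds across each edge of $C$. Choose $j_0,c\in C$ with $x_{j_0}(c)\ge1/m$. Every $j\in C$ is joined to $j_0$ by a path in $C$ with at most $m-1$ edges, so

$$x_j(c)\ge\frac1m-\frac{m-1}{m^2}>0.$$

Thus $c\in I(z_j)$, as claimed.

Now start with a component $C_1$ of tree-depth $d$, and let $c_1$ be such a member of $C_1$. For $i<d$, let $C_{i+1}$ be a component of $C_i-c_i$ with tree-depth at least $d-i$, and let $c_{i+1}$ be such a member of $C_{i+1}$. Any $j\in C_d$ has the distinct sources $c_1,\dots,c_d$ in $I(z_j)$. □

*Proof of Theorem 4.* By Lemma 6, if $M$ has $n$ positive histories, then it has $n-1$ negative ones. For a history $\omega$ of $M$ and a bit $b\in\{0,1\}$, define the profile $y(\omega,b)$ as follows. Source $j$ reports its record $z_j$, and it also reports $b$ if $|I(z_j)|\ge d$.

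Let $P^*$ put probability $1/n$ on each of the following outcomes:

- In state $0$: $y(\omega,0)$ for each positive history $\omega$.
- In state $1$: $y(\omega,1)$ for each positive history $\omega$.
- In state $2$: $y(\omega,1)$ for each negative history $\omega$, and one further profile in which every source reports a new symbol $*$.

Let the data be the marginals of $P^*$.

First we show that $V>0$. The agent takes action $1$ exactly when source $1$ does not report $*$ and some source reports the bit $1$. Fix any $P\in\mathcal P$.

In state $0$ she never takes action $1$. In state $2$ she takes it with probability at most $1-1/n$, because source $1$ reports $*$ with probability $1/n$. In state $1$, no source reports $*$, and the records almost surely satisfy the hypothesis of Lemma 7. Some source then reports the bit $1$, so she always takes action $1$. Hence $V\ge1/n$.

Next consider, under $P^*$, a plan with fewer than $d$ consultations. Each leaf corresponds to an event $F=\{y:y_S=\bar y_S\}$ with $|S|<d$. If the plan takes action $0$ there, the leaf contributes zero to the payoff. Otherwise it contributes

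$$P^*(F|1)-P^*(F|0)-P^*(F|2).$$

We show that this is at most zero. That is clear if $P^*(F|1)=0$, so assume $P^*(F|1)>0$.

If $\bar y_S$ contains no bit, then $P^*(F|0)=P^*(F|1)$, and the contribution is at most zero.

If $\bar y_S$ contains a bit, then one of its records names at least $d>|S|$ sources. Its record profile $\bar z_S$ cannot arise from any history of $S$. By Lemma 6,

$$P^*(F|1)-P^*(F|2)=\tfrac1n\lambda_M(z_S=\bar z_S)=\tfrac1n\lambda_S(\bar z_S)=0,$$

and again the contribution is at most zero.

Every such plan therefore earns at most $0$ under $P^*$, so $V_{d-1}=0=V_0$. The claim for $q\ge2d$ follows from Theorem 3 with $N=2$. □
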